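# Posterior Entropy and List Error Probability for Quantum Bayesian Estimation: Dimension-Free Bounds from Two Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider Bayesian estimation of a parameter $X$ in a finite set $\mathcal X$ from conditionally independent samples $Y_1,Y_2,\dots$ that are finite-dimensional quantum systems. For classical samples, a small posterior entropy $H(X|Y_1)$ confines $X$ to a short list. For quantum samples, information locking makes this false. We show that a second sample removes the obstruction in every such model. For each $0<\varepsilon<1$, some joint measurement on two samples produces a list of at most $\exp\{C\varepsilon^{-4}(H(X|Y_1)+1)^2\}$ values that misses $X$ with probability at most $\varepsilon$. Here $C$ is an absolute constant. We then allow the posterior entropy to be large and use only its decrement $K=H(X|Y_1)-H(X|Y_1Y_2)$. Some measurement on two samples produces a state which, multiplied by $\exp\{C\varepsilon^{-8}(K+1)^2\}$, dominates the true state up to a remainder of expected trace at most $\varepsilon$. It follows that two samples yield the Holevo information of one, up to $o(\log|\mathcal X|)$, whenever $K=o(\sqrt{\log|\mathcal X|})$. One sample is not enough for either bound. The exponents must be at least linear in the entropies, and we leave open whether the squares can be removed.**

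***Index Terms*— Bayesian parameter estimation, posterior entropy, list error probability, information locking, accessible information, Holevo information.**

## I. Introduction

Let $X$ be a parameter with prior $p(x)>0$ on a finite set $\mathcal X$. When $X=x$, the samples $Y_1,Y_2,\dots$ are independent finite-dimensional quantum systems, each in the state $\rho_x$. Commuting states give the classical problem. With $\sigma_n=\sum_xp(x)\rho_x^{\otimes n}$, the posterior entropy is

$$H(X|Y^n)=H(X)-\chi_n,\qquad \chi_n=\sum_xp(x)D(\rho_x^{\otimes n}\|\sigma_n),$$

where $\chi_n$ is the Holevo information. Logarithms are natural.

Rényi [1] proposed to judge an experiment by its posterior entropy. Building on Hellman and Raviv [2], Kanaya and Han [3] justified this for large classical samples. If $P_e(X|Y^n)$ is the minimum error probability, then

$$\lim_{n\to\infty}-\frac1n\log H(X|Y^n)=\lim_{n\to\infty}-\frac1n\log P_e(X|Y^n),\tag{1}$$

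and the common value is the least pairwise Chernoff information. The quantum version of (1) follows from the multiple Chernoff bound [4]–[6], Fano's inequality, and $H(X|Y^n)\ge-\log(1-P_e)$.

Relation (1) keeps $\mathcal X$ fixed, and its proof involves prefactors that grow with $|\mathcal X|$. In the classical case the posterior entropy also has a meaning that does not depend on $|\mathcal X|$. By Markov's inequality, the values with the largest posterior probabilities form a list $\mathcal L$ with

$$\log|\mathcal L|\le H(X|Y_1)/\varepsilon,\qquad \Pr\{X\notin\mathcal L\}\le\varepsilon.\tag{2}$$

Moreover, the predictive distribution $\hat\sigma$ of $Y_2$ given $Y_1$ satisfies

$$\mathrm E\,D(\rho_X\|\hat\sigma)=K,\qquad K:=H(X|Y_1)-H(X|Y^2).\tag{3}$$

A quantum sample has no posterior distribution until it is measured, and both (2) and (3) fail. This is the locking effect of DiVincenzo *et al.* [7], strengthened in [8]–[10]. In the schemes of Fawzi, Hayden, and Sen [10], $H(X|Y_1)$ is bounded independently of the message length. Yet no measurement reveals more than a prescribed small fraction of the message.

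We prove that doubling the sample restores both statements, with squared entropies and an error $\varepsilon$.

- Theorem 2 gives (2) for a measurement on two samples, with $\log|\mathcal L|\le C\varepsilon^{-4}(H(X|Y_1)+1)^2$.
- Theorem 3 gives a form of (3). A measurement on two samples returns a state $\hat\sigma$ with $\mathrm E\operatorname{Tr}(\rho_X-e^L\hat\sigma)_+\le\varepsilon$, where $L=C\varepsilon^{-8}(K+1)^2$.

The constant $C$ is absolute, and the prior and the states are arbitrary. Applied to blocks of $n$ samples, the theorems give the same statements for $2n$ samples in terms of $H(X|Y^n)$ and $H(X|Y^n)-H(X|Y^{2n})$.

To our knowledge, no bounds of either kind, independent of $|\mathcal X|$ and of the dimension, were known for any fixed number of samples. Locking persists for independent draws of $X$ [7], so it matters that our two samples share the same $X$. Theorem 3 says that a family of states is nearly classical when a second copy adds little information. Its exact precursor is the no-broadcasting theorem [11]. Recent comparisons of cloning with estimation [12], [13] treat particular families of pure states.

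There is also a parallel with additive combinatorics. Let $\rho_x$ be the pure state $\sum_z\sqrt{f(z)}\,x(z)|z\rangle$, where $x$ is a uniform character of a finite abelian group. Then $K=H(z+z')-H(z)$ for independent $z,z'\sim f$. This is the entropic doubling constant, for which strong structure theorems exist [14], [15]. Theorem 3 assumes no group.

Several of our tools are borrowed. Duality against a test is the method of dense model theorems [16]. Powering a smoothed test resembles the almost-periodicity arguments of [17] and the filters of [18]. Lemma 3 is a soft covering argument [19]. The central observation is that the two samples do different jobs. One makes the smoothed test bounded in an $\ell_1$ sense. The other limits the number of times the test must be applied.

## II. Preliminaries

A *test* is an operator $0\le P\le1$. We write $\mathbf 1[\cdot]$ for a spectral projector, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Inverses are taken on supports, and imaginary powers act as the identity on kernels. The letter $C$ denotes absolute constants. Standard facts about entropy and fidelity are in [20].

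Let $\rho=\sum_ir_i|i\rangle\langle i|$ and $\sigma=\sum_jr'_j|j'\rangle\langle j'|$ be states with $\operatorname{supp}\rho\subset\operatorname{supp}\sigma$. We attach two real random variables to this pair.

Following Nussbaum and Szkoła [4], let $Z=Z(\rho\|\sigma)$ equal $\log(r_i/r'_j)$ with probability $r_i|\langle j'|i\rangle|^2$. Then $\mathrm EZ=D(\rho\|\sigma)$. Comparing matrix elements and using $|e^{\mathrm i\theta}-1|^2\le2|\theta|$, we get for real $s,t$

$$\big\|\sigma^{\mathrm is}\sqrt\rho-e^{-\mathrm ist}\sqrt\rho\,\rho^{\mathrm is}\big\|_2^2\le2|s|\,\mathrm E|Z-t|.\tag{4}$$

Next, let $J=J(\rho\|\sigma)$ have the distribution function

$$F(t)=\min_P\{\operatorname{Tr}\rho(1-P)+e^t\operatorname{Tr}\sigma P\}=1-\operatorname{Tr}(\rho-e^t\sigma)_+ .$$

The minimum is over tests and is attained by a projector. We use the following result of Frenkel [21], in the form given in [22, Cor. 2.3].

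**Theorem 1 (Integral Formula):**

$$D(\rho\|\sigma)=\int_1^\infty\Big\{\gamma^{-1}\operatorname{Tr}(\rho-\gamma\sigma)_++\gamma^{-2}\operatorname{Tr}(\sigma-\gamma\rho)_+\Big\}d\gamma .$$

For $t<0$ we have $F(t)=e^t\{1-\operatorname{Tr}(\sigma-e^{-t}\rho)_+\}$. Hence Theorem 1 says that

$$\mathrm EJ=D(\rho\|\sigma)-1.\tag{5}$$

The two variables are close. For a test $P$,

$$\operatorname{Tr}\rho(1-P)+e^t\operatorname{Tr}\sigma P\ge\sum_{i,j}\Big\{r_i|\langle j'|1-P|i\rangle|^2+e^tr'_j|\langle j'|P|i\rangle|^2\Big\}\ge\mathrm E\frac{e^t}{e^t+e^Z},$$

where the last step minimizes each term over $\langle j'|P|i\rangle$. The right side equals $\Pr\{Z+\zeta\le t\}$ for an independent standard logistic variable $\zeta$. Thus $Z+\zeta$ stochastically dominates $J$, and its mean is larger by one. A monotone coupling and Jensen's inequality give

$$\mathrm E|Z-t|\le\mathrm E|Z+\zeta-t|\le\mathrm E|J-t|+1.\tag{6}$$

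Now let $A$ be an observation with states $\alpha_x$ and average state $\bar\alpha$. Define

$$W_A=-\log p(X)-Z(\alpha_X\|\bar\alpha),\qquad X\sim p.$$

Then $\mathrm EW_A=H(X|A)$. Since $p(x)\alpha_x\le\bar\alpha$, we also have $\mathrm Ee^{-W_A}=\sum_xp(x)^2\operatorname{Tr}\alpha_x^2\bar\alpha^{-1}\le1$. Therefore

$$\mathrm E|W_A|\le H(X|A)+2.\tag{7}$$

We need three lemmas. The first concerns a space that is an orthogonal sum of blocks indexed by $\mathcal X$. For a vector $v$ with components $v_x$, put $|v|_1=\sum_x\|v_x\|$. Call $v$ *$\ell$-sparse* if at most $\ell$ of its components are nonzero.

**Lemma 1:** Let $0<\delta<1$, $\delta\le\theta\le1$, and $k,r\ge\max\{1,\log(1/\delta)\}$. Let $\Phi$ be a test and $\Delta$ a block-diagonal state such that

$$|\Phi v|_1\le e^r|v|_1\quad\forall v,\qquad\operatorname{Tr}\Delta\,\mathbf 1[\Phi\ge\theta]\ge e^{-k}.$$

If $\ell\ge e^{9kr/\delta}$, then some $\ell$-sparse unit vector $w$ satisfies $\langle w|\Phi|w\rangle\ge\theta-3\delta$.

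*Proof:* Put $m=\lceil k/(2\delta)\rceil$ and $N=\operatorname{Tr}\Delta\Phi^{2m}$, so that $N\ge\theta^{2m}e^{-k}$. By Jensen's inequality,

$$\operatorname{Tr}\Delta\Phi^{2m+1}\ge N^{1+1/(2m)}\ge N\theta e^{-\delta}\ge N(\theta-\delta).$$

Draw a unit eigenvector $v_0$ of $\Delta$, lying in a single block, with probability equal to its eigenvalue. Set $v=\Phi^mv_0/\sqrt N$. Then

$$\mathrm E\|v\|^2=1,\qquad\mathrm E\langle v|\Phi|v\rangle\ge\theta-\delta,\qquad|v|_1\le e^{mr}/\sqrt N .$$

Let $v'$ retain the $\ell$ largest components of $v$. Each discarded component has norm at most $|v|_1/\ell$. Since $2m\le3k/\delta$,

$$\|v-v'\|^2\le\frac{|v|_1^2}{\ell}\le\frac{e^{2mr+k}}{\delta^{2m}\ell}\le\delta^2 .$$

Hence $\mathrm E\langle v'|\Phi|v'\rangle\ge\theta-3\delta$ and $\mathrm E\|v'\|^2\le1$. Normalizing a suitable realization of $v'$ gives $w$. ∎

The next lemma shows that when $K$ is small, the information in one, two, or three samples concentrates near a common level. Put

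$$d_x=D(\rho_x\|\sigma_1),\qquad t_x=\lceil d_x\rceil,\qquad\kappa=6K+9.$$

Let $Z_n^x$, $J_n^x$, and $F_n^x$ belong to the pair $(\rho_x^{\otimes n},\sigma_n)$.

**Lemma 2:** For $n=1,2,3$,

$$\sum_xp(x)\mathrm E|J_n^x-t_x|\le\kappa,\qquad\sum_xp(x)\mathrm E|Z_n^x-t_x|\le\kappa .$$

*Proof:* Fix $x$ and drop it from the notation. Let $P$ attain $F_1(t)$. Apply to two samples the test $1-(1-P)^{\otimes2}$, which is at most $P\otimes1+1\otimes P$. This gives

$$F_2(t-\log4)\le\{\operatorname{Tr}\rho(1-P)\}^2+\tfrac12e^t\operatorname{Tr}\sigma_1P\le F_1(t)\max\{F_1(t),\tfrac12\}.$$

Consequently,

$$F_1(t)-F_2(t-\log4)\ge\tfrac12F_1(t)(1-F_1(t)).$$

By (5), the left side integrates to $k_x+\log4$, where $k_x=D(\rho_x^{\otimes2}\|\sigma_2)-d_x$. For an independent copy $J_1'$ of $J_1$ we obtain

$$\mathrm E|J_1-\mathrm EJ_1|\le\mathrm E|J_1-J_1'|=2\int F_1(1-F_1)\,dt\le4k_x+4\log4 .$$

Since $|\mathrm EJ_1-t_x|\le2$, it follows that $\mathrm E|J_1-t_x|\le4k_x+8$.

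A test may ignore all but one sample, so $F_n\le F_1$. We can therefore couple $J_n\ge J_1$, with mean difference $D(\rho_x^{\otimes n}\|\sigma_n)-d_x$. Now average over $x$. The mean of $k_x$ is $K$, and $\chi_n-\chi_1\le2K$ for $n\le3$ by strong subadditivity. The first sum in the lemma is thus at most $6K+8$, and (6) bounds the second. ∎

The last lemma replaces the prior by one of small posterior entropy, while nearly preserving the joint state of the level $t_X$ and three samples.

**Lemma 3:** Let $0<\delta\le1/64$ and $g=\kappa/\delta^2$, and let $\eta$ be a nonnegative function on $\mathcal X$. There are weights $q(x)\ge0$, of total mass $\nu\in[\frac12,\frac32]$, with the following properties.

a) The operators $\Omega_t=\sum_{x:t_x=t}(q(x)-p(x))\rho_x^{\otimes3}$ satisfy $\sum_t\|\Omega_t\|_1\le32\delta$.

b) Under the prior $q/\nu$, the posterior entropy given one sample is at most $32g$.

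c) $\sum_xq(x)\eta(x)\le4\sum_xp(x)\eta(x)$.

*Proof:* Put $w_x=\max\{p(x),e^{-t_x-2g}\}$. Independently for each $x$, let $q(x)=w_x$ with probability $p(x)/w_x$, and $q(x)=0$ otherwise. Then

$$\mathrm Eq(x)=p(x),\qquad\operatorname{Var}q(x)\le p(x)e^{-t_x-2g}.$$

We first construct operators that detect the level. On two samples define

$$U_s=(\sigma_1\otimes\sigma_1)^{-\mathrm is}\sigma_2^{\mathrm is},\qquad G_t=g\int_0^{1/g}e^{-\mathrm ist}U_s\,ds\quad(t\in\mathbb Z).$$

Each $G_t$ is a contraction, and Parseval's identity gives $\sum_tG_t^*G_t=2\pi g$. Write $S=\sqrt{\rho_x^{\otimes2}}$. Apply (4) to $(\rho_x^{\otimes2},\sigma_2)$ with center $t_x$, and to $(\rho_x^{\otimes2},\sigma_1^{\otimes2})$ with center $2t_x$. In the second case $Z$ is the sum of two independent copies of $Z_1^x$. The triangle inequality yields

$$\|U_sS-e^{\mathrm ist_x}S\|_2^2\le4|s|\,\mathrm E|Z_2^x-t_x|+8|s|\,\mathrm E|Z_1^x-t_x|.$$

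Now put $S_x=\sqrt{\rho_x^{\otimes3}}$ and let $G_t$ act on the first two samples. Averaging over $s$ and $x$ and using Lemma 2, we obtain

$$\sum_xp(x)\|G_{t_x}S_x-S_x\|_2^2\le6\kappa/g=6\delta^2 .\tag{8}$$

Write $S_x$ as a matrix from an eigenbasis of $\rho_x^{\otimes3}$ to an eigenbasis of $\sigma_3$. Obtain $\tilde S_x$ by deleting the entries on which $Z_3^x>t_x+g$. Then

$$\sum_xp(x)\|S_x-\tilde S_x\|_2^2\le\delta^2,\qquad\|\sigma_3^{-1/2}\tilde S_xS_x\|_2^2\le e^{t_x+g}.\tag{9}$$

By (8) and (9), the $p$-average of $\|\rho_x^{\otimes3}-G_{t_x}\tilde S_xS_x\|_1$ is at most $(\sqrt6+1)\delta$.

Put $N_t=\sum_{x:t_x=t}(q(x)-p(x))\tilde S_xS_x$. The Cauchy–Schwarz inequality and the variance bound give

$$\mathrm E\sum_t\|G_tN_t\|_1\le\Big(\sum_t\|G_t\sigma_3^{1/2}\|_2^2\Big)^{1/2}\Big(\mathrm E\sum_t\|\sigma_3^{-1/2}N_t\|_2^2\Big)^{1/2}\le\sqrt{2\pi g\,e^{-g}}\le\delta .$$

Since $\mathrm E|q(x)-p(x)|\le2p(x)$, we conclude that

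$$\mathrm E\sum_t\|\Omega_t\|_1\le8\delta .\tag{10}$$

We turn to the entropy. With $\tau=\sum_xq(x)\rho_x$, define

$$\mathcal H=\sum_{x:q(x)>0}q(x)\{-\log q(x)-D(\rho_x\|\tau)\}.$$

This is $\nu$ times the posterior entropy in b), so it is nonnegative. Given $q(x)>0$, the mean of $\tau$ is at most $\sigma_1+w_x\rho_x$. The logarithm is operator concave and operator monotone, so

$$\mathrm E\mathcal H\le\sum_xp(x)\{-\log w_x-D(\rho_x\|\tau_x)+\log2\},\qquad\tau_x=\frac{\sigma_1+w_x\rho_x}{1+w_x}.$$

The distribution function of $J(\rho_x\|\tau_x)$ is at most $\min\{1,F_1^x(t)+w_xe^t\}$. Also $d_x\le-\log p(x)$, so

$$t_x-1\le d_x\le-\log w_x\le d_x+2g+1.$$

Use (5) and split the integral at $t=-\log w_x$. We find

$$d_x-D(\rho_x\|\tau_x)\le1+\mathrm E(J_1^x+\log w_x)_+\le2+\mathrm E|J_1^x-t_x| .$$

Therefore

$$\mathrm E\mathcal H\le2g+\kappa+4\le4g.\tag{11}$$

By Markov's inequality, there is a realization in which each of $\sum_t\|\Omega_t\|_1$, $\mathcal H$, and $\sum_xq(x)\eta(x)$ is at most four times its mean. Then (10) gives a), and a) gives $|\nu-1|\le\frac12$. Property b) follows from (11), and c) is immediate. ∎

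## III. Theorems and Proofs

Our first theorem allows the two observations to follow different models. Taking $A=Y_1$ and $B=Y_2$ gives the quantum counterpart of (2).

**Theorem 2:** Given $X=x$, let the finite-dimensional systems $A,B$ be in the product state $\alpha_x\otimes\beta_x$. For every $0<\varepsilon<1$ there is a measurement on $AB$ whose outcome $U$ specifies a list $\mathcal L_U\subset\mathcal X$ with

$$\Pr\{X\notin\mathcal L_U\}\le\varepsilon,\qquad\log|\mathcal L_U|\le C\varepsilon^{-4}\,(H(X|A)+1)\,(H(X|B)+1).$$

*Proof:* Put $a=H(X|A)+2$ and $b=H(X|B)+2$. By symmetry we may assume $b\le a$. Set $\delta=\varepsilon/14$ and $\ell=\lceil\exp(810\,ab/\delta^4)\rceil$.

Let $\lambda_{xi}$ and $\mu_{xj}$ be the positive eigenvalues of $\alpha_x$ and $\beta_x$, with orthonormal eigenvectors $e_{xi}$ and $f_{xj}$. Let $R_0$ have the orthonormal basis $|x,j\rangle$, and let $R$ have the orthonormal basis $|x,i,j\rangle$. Both spaces are divided into blocks according to $x$. Define

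$$\Psi_0=\sum_{x,j}\sqrt{p(x)\mu_{xj}}\,|x,j\rangle\otimes f_{xj},\qquad V|x,j\rangle=\sum_i\sqrt{\lambda_{xi}}\,|x,i,j\rangle\otimes e_{xi}.$$

The map $V:R_0\to R\otimes A$ is an isometry. Put $\Psi=(V\otimes1_B)\Psi_0$. Let $\omega_0$ be the reduced state of $\Psi_0$ on $R_0$, and $\omega$ that of $\Psi$ on $R$.

*Step 1: Reduction to one test.* Let $\mathcal S$ be the convex hull of the $\ell$-sparse pure states on $R$. We shall show that every test $T$ on $R$ satisfies

$$\max_{\tau\in\mathcal S}\operatorname{Tr}T\tau\ge\operatorname{Tr}T\omega-7\delta .\tag{12}$$

Let us first see that this suffices. By the minimax theorem, some $\tau\in\mathcal S$ has $\frac12\|\omega-\tau\|_1\le7\delta$. Hence $\|\sqrt\omega\sqrt\tau\|_1\ge1-7\delta$. Write $\tau=\sum_u|w_u\rangle\langle w_u|$, where $w_u$ is supported on the blocks in a set $\mathcal L_u$ of size at most $\ell$.

By Uhlmann's theorem, an isometry acting on $AB$ carries $\Psi$ to a vector whose overlap with $\sum_uw_u\otimes|u\rangle\otimes|0\rangle$ is at least $1-7\delta$. Apply this isometry and measure $u$. The component of $\Psi$ in block $x$ has marginal $p(x)\alpha_x\otimes\beta_x$ on $AB$, and $w_u$ has no component outside $\mathcal L_u$. Thus

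$$\Pr\{X\in\mathcal L_U\}\ge(1-7\delta)^2\ge1-\varepsilon.$$

*Step 2: Separating eigenvalues of different sizes.* Consider the diagonal operators $\Lambda=\operatorname{diag}(\lambda_{xi})$ and $M=\operatorname{diag}(p(x)\mu_{xj})$ on $R$. Let $\bar\beta$ and $\bar\sigma$ be the average states of $B$ and $AB$. In the state $\Psi$, the observables

$$\log\bar\beta-\log M\qquad\text{and}\qquad\log\bar\sigma-\log(\Lambda M)$$

have the laws of $W_B$ and $W_{AB}$. By (7) and $H(X|AB)\le H(X|B)$, both have mean absolute value at most $b$.

Hence each of the unitaries $M^{\mathrm is}\otimes\bar\beta^{-\mathrm is}$ and $(\Lambda M)^{\mathrm is}\otimes\bar\sigma^{-\mathrm is}$ moves $\Psi$ by at most $\sqrt{2|s|b}$ in norm. Tracing out $AB$ and combining the two estimates, we get

$$\tfrac12\|\Lambda^{\mathrm is}\omega\Lambda^{-\mathrm is}-\omega\|_1\le2\sqrt{2|s|b}.\tag{13}$$

Put $\Gamma=25b/\delta^2$, and let $s$ have the Fejér density $(1-\cos\Gamma s)/(\pi\Gamma s^2)$. Its characteristic function vanishes outside $(-\Gamma,\Gamma)$, and $\mathrm E\sqrt{|s|}=\sqrt{8/(\pi\Gamma)}$. Define the test $T'=\mathrm E\,\Lambda^{\mathrm is}T\Lambda^{-\mathrm is}$. By (13),

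$$\operatorname{Tr}T'\omega\ge\operatorname{Tr}T\omega-\delta .\tag{14}$$

Furthermore,

$$\langle x,i,j|T'|y,i',j'\rangle=0\quad\text{unless}\quad\lambda_{xi}\le e^\Gamma\lambda_{yi'} .\tag{15}$$

The set $\mathcal S$ is invariant under conjugation by $\Lambda^{\mathrm is}$. Therefore $\max_{\mathcal S}\operatorname{Tr}T\tau\ge\max_{\mathcal S}\operatorname{Tr}T'\tau$.

*Step 3: The observation $A$ gives an $\ell_1$ bound.* Put $h=2a/\delta^2$ and define

$$\xi^0_{xi}=\mathbf 1[\bar\alpha\le e^hp(x)\lambda_{xi}]\,e_{xi},\qquad\Xi=\sum_{x,i}|\xi^0_{xi}\rangle\langle\xi^0_{xi}|,$$

$$\Theta=\mathbf 1[\Xi\le e^{2h}],\qquad\xi_{xi}=\Theta\xi^0_{xi}.$$

We have $\operatorname{Tr}\bar\alpha\,\Xi\le e^h$, and so $\operatorname{Tr}\bar\alpha(1-\Theta)\le e^{-h}$. It follows that

$$\sum_{x,i}p(x)\lambda_{xi}\|e_{xi}-\xi_{xi}\|^2\le e^{-h}+\Pr\{W_A>h\}\le\delta^2 .\tag{16}$$

By construction, $\|\xi_{xi}\|\le1$ and $\sum_{x,i}|\xi_{xi}\rangle\langle\xi_{xi}|\le e^{2h}$.

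Define $V'$ like $V$, with $\xi_{xi}$ in place of $e_{xi}$. It is a contraction, so

$$\Phi=V'^*(T'\otimes1_A)V'$$

is a test on $R_0$. The left side of (16) equals $\|((V-V')\otimes1_B)\Psi_0\|^2$. Together with (14), this gives

$$\operatorname{Tr}\Phi\omega_0\ge\operatorname{Tr}T\omega-3\delta .\tag{17}$$

Let $v$ be a unit vector in block $y$ of $R_0$. For each $x$, let $z_x$ be a unit vector in block $x$. Write $|x,i,z_x\rangle=\sum_j(z_x)_j|x,i,j\rangle$, and put

$$c_{xi,i'}=\langle x,i,z_x|T'|y,i',v\rangle .$$

The vectors $|x,i,z_x\rangle$ are orthonormal, so $\sum_{x,i}|c_{xi,i'}|^2\le1$ for each $i'$. By the Cauchy–Schwarz inequality and (15),

$$\begin{aligned}\sum_x|\langle z_x|\Phi|v\rangle|&\le\sum_{x,i,i'}\sqrt{\lambda_{xi}\lambda_{yi'}}\,|c_{xi,i'}|\,|\langle\xi_{xi}|\xi_{yi'}\rangle|\\&\le\Big(\sum_{x,i,i'}\lambda_{xi}|c_{xi,i'}|^2\Big)^{1/2}\Big(\sum_{i'}\lambda_{yi'}\sum_{x,i}|\langle\xi_{xi}|\xi_{yi'}\rangle|^2\Big)^{1/2}\\&\le e^{\Gamma/2}e^h .\end{aligned}$$

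Maximize over the $z_x$, and extend to arbitrary $v$ by the triangle inequality. We obtain

$$|\Phi v|_1\le e^r|v|_1\quad\forall v,\qquad r=15a/\delta^2 .\tag{18}$$

*Step 4: The observation $B$ gives enough large eigenvalues.* Put $\theta=\operatorname{Tr}\Phi\omega_0-\delta$. If $\theta<\delta$, then (17) gives $\operatorname{Tr}T\omega<5\delta$, and (12) is trivial. Otherwise let

$$\Pi=\mathbf 1[\Phi\ge\theta],\qquad\pi_0=\operatorname{Tr}\Pi\omega_0.$$

Since $\operatorname{Tr}\Phi\omega_0\le\pi_0+\theta$, we have $\pi_0\ge\delta$.

Let $\Delta=\operatorname{diag}(p(x)\mu_{xj})$, which is a state on $R_0$. The observable $W=\log\bar\beta-\log\Delta$ has the law of $W_B$ in the state $\Psi_0$. Split $\Psi_0=\Psi_1+\Psi_2$, where $\Psi_1=\mathbf 1[W\le4b/\delta]\Psi_0$. By (7), $\|\Psi_2\|^2\le\delta/4\le\pi_0/4$. Hence

$$\pi_0=\langle\Pi\Psi_0|\Psi_1+\Psi_2\rangle\le\|e^{-W/2}\Pi\Psi_0\|\,e^{2b/\delta}+\pi_0/2 .$$

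Here $e^{-W/2}\Pi\Psi_0=(\Delta^{1/2}\Pi\otimes\bar\beta^{-1/2})\Psi_0$. The reduced operator of $(1\otimes\bar\beta^{-1/2})\Psi_0$ on $R_0$ is a projector, so $\|e^{-W/2}\Pi\Psi_0\|^2\le\operatorname{Tr}\Delta\Pi$. Consequently,

$$\operatorname{Tr}\Delta\Pi\ge\tfrac14\delta^2e^{-4b/\delta}\ge e^{-k},\qquad k=6b/\delta .\tag{19}$$

By (18) and (19), Lemma 1 applies, because $9kr/\delta=810\,ab/\delta^4$. It provides an $\ell$-sparse unit vector $w$ with

$$\langle w|\Phi|w\rangle\ge\theta-3\delta\ge\operatorname{Tr}T\omega-7\delta .$$

The positive operator $\operatorname{Tr}_A(V'|w\rangle\langle w|V'^*)$ has trace at most one and is supported on at most $\ell$ blocks of $R$. Its trace against $T'$ is $\langle w|\Phi|w\rangle$. If this number is positive, normalizing the operator gives an element of $\mathcal S$ whose trace against $T'$ is at least as large. If it is zero, (12) is trivial. This proves (12), and with it the theorem. ∎

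We now remove the need for a small posterior entropy. Lemma 3 reduces the problem to the case just treated, and a third sample, used only in the analysis, carries the conclusion back.

**Theorem 3:** Let $K=H(X|Y_1)-H(X|Y^2)$ and $0<\varepsilon<1$. There is a measurement on $Y_1Y_2$ whose outcome $U$ specifies a state $\hat\sigma_U$ with

$$\mathrm E\operatorname{Tr}\big(\rho_X-e^L\hat\sigma_U\big)_+\le\varepsilon,\qquad L=C\varepsilon^{-8}(K+1)^2 .$$

*Proof:* Put $\delta=\varepsilon/75$ and $g=\kappa/\delta^2$. Let $P_x$ be a projector attaining $\eta(x):=F_1^x(t_x-g)$. Then

$$\operatorname{Tr}\rho_x(1-P_x)\le\eta(x),\qquad\operatorname{Tr}\sigma_1P_x\le e^{g-t_x}.$$

Lemma 2 gives $\sum_xp(x)\eta(x)\le\delta^2$. Take the weights $q$ of Lemma 3, and apply Theorem 2 to the prior $q/\nu$ with error $\delta$. We obtain a measurement $\{M_u\}$ on two samples and lists $\mathcal L_u$ of size at most $\ell$, where $\log\ell\le C\delta^{-4}g^2$.

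For each outcome $u$ and level $t$, define the projector

$$Q_{u,t}=\mathbf 1\Big[\sum_{y\in\mathcal L_u:\,t_y=t}P_y\ge\delta\Big].$$

It is at most $\delta^{-1}$ times the displayed sum. Hence $\sum_te^t\operatorname{Tr}\sigma_1Q_{u,t}\le\ell e^g/\delta$, and we can choose a state $\hat\sigma_u$ with

$$\sum_te^tQ_{u,t}\sigma_1Q_{u,t}\le(\ell e^g/\delta)\,\hat\sigma_u .\tag{20}$$

If $y\in\mathcal L_u$, then $\|(1-Q_{u,t_y})P_y\|^2\le\delta$. Splitting $\sqrt{\rho_y}$ into $P_y\sqrt{\rho_y}$ and $(1-P_y)\sqrt{\rho_y}$, we get

$$\operatorname{Tr}\rho_y(1-Q_{u,t_y})\le2\delta+2\eta(y).$$

Consider the tests $E_t=\sum_uM_u\otimes(1-Q_{u,t})$ on three samples. The list guarantee and part c) of Lemma 3 give

$$\sum_xq(x)\operatorname{Tr}\rho_x^{\otimes3}E_{t_x}\le3\nu\delta+8\delta^2\le5\delta .$$

By part a), replacing $q$ with $p$ changes the left side by at most $32\delta$. Under the original prior, therefore,

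$$\mathrm E\operatorname{Tr}\rho_X(1-Q_{U,t_X})\le37\delta .\tag{21}$$

Finally, put $\Delta_x=(\rho_x-e^{t_x+g}\sigma_1)_+$. Its trace is $\Pr\{J_1^x>t_x+g\}$, so $\mathrm E\operatorname{Tr}\Delta_X\le\delta^2$ by Lemma 2. With $Q=Q_{u,t_x}$,

$$\begin{aligned}\rho_x&\le2Q\rho_xQ+2(1-Q)\rho_x(1-Q)\\&\le2e^{t_x+g}Q\sigma_1Q+2Q\Delta_xQ+2(1-Q)\rho_x(1-Q).\end{aligned}$$

By (20), the first term is at most $e^L\hat\sigma_u$ whenever $e^L\ge2\ell e^{2g}/\delta$. This holds for the stated $L$ if $C$ is large enough. By (21), the other two terms have expected trace at most $2\delta^2+74\delta\le\varepsilon$. ∎

The two theorems have direct consequences for locking and for accessible information.

**Corollary 1:** Suppose that a message from a finite set is encrypted into a finite-dimensional quantum state, using an independent key with at most $e^k$ values. Suppose also that the state and the key determine the message without error. Let the message be encrypted twice, with the same key or with independent keys, any other randomness being drawn afresh. Then for every $0<\varepsilon<1$, some measurement on the two ciphertexts gives a list of at most $\exp\{C\varepsilon^{-4}(k+1)^2\}$ messages that contains the true one with probability at least $1-\varepsilon$.

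*Proof:* For a repeated key, let $X$ be the pair of message and key. For independent keys, let $X$ be the message. In both cases the chain rule gives $H(X|Y_1)\le k$, and Theorem 2 applies. ∎

In particular, for the schemes of [10] whose key length is independent of the message length, the list size is independent of it too.

**Corollary 2:** The outcome $U$ of the measurement in Theorem 3 satisfies

$$H(X|Y_1)-K\le H(X|U)\le H(X|Y_1)+C\varepsilon^{-8}(K+1)^2+\varepsilon\log|\mathcal X| .$$

Hence, along any sequence of models with $|\mathcal X|\to\infty$ and $K=o(\sqrt{\log|\mathcal X|})$, some measurement on two samples achieves $I(X;U)=\chi_1+o(\log|\mathcal X|)$.

*Proof:* The lower bound is data processing. For the upper bound, put $\tau_u=(\hat\sigma_u+\sigma_1)/2$. Then

$$I(X;U)\ge I(Y_3;U)=\chi_1-I(X;Y_3|U)\ge\chi_1-\mathrm ED(\rho_X\|\tau_U).$$

Let $\epsilon_{xu}=\operatorname{Tr}(\rho_x-e^L\hat\sigma_u)_+$. The quantity $\operatorname{Tr}(\rho_x-e^t\tau_u)_+$ is at most $\epsilon_{xu}$ for $t\ge L+\log2$. It vanishes for $t\ge\log(2/p(x))$. By (5),

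$$D(\rho_x\|\tau_u)\le L+2+\epsilon_{xu}\log(1/p(x)).$$

Since $\epsilon_{xu}\le1$ and $\mathrm E(-\log(|\mathcal X|p(X)))_+\le1$, the last term has mean at most $\varepsilon\log|\mathcal X|+1$. This proves the upper bound. For the final assertion, let $\varepsilon$ tend to zero slowly. ∎

It remains to show what cannot be improved.

*One sample does not suffice.* Let $X$ be uniform over the vectors $\psi_x$ of four mutually unbiased bases in odd prime dimension $d$. Then $K\le H(X|Y_1)=\log4$. A row-sum bound on the Gram matrix gives

$$\sum_{x\in\mathcal L}|\psi_x\rangle\langle\psi_x|\le1+|\mathcal L|/\sqrt d\tag{22}$$

for every list $\mathcal L$. Any measurement on one sample with lists of size at most $\sqrt d$ therefore succeeds with probability at most $\frac12$.

Now let $e^L\le\sqrt d/4$. If $\operatorname{Tr}(\rho_x-e^L\hat\sigma)_+\le\frac12$, then $\langle\psi_x|\hat\sigma|\psi_x\rangle\ge2/\sqrt d$. By (22), at most $\sqrt d$ values of $x$ have this property for a given $\hat\sigma$. With one sample, the expectation in Theorem 3 is thus at least $\frac14$.

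*Linear growth is necessary, even for classical samples.* If $X$ is uniform and the samples are useless, the maximum list size must be at least $(1-\varepsilon)e^{H(X|Y_1)}$.

For Theorem 3, let $X$ be uniform on $\{1,\dots,m\}^N$, and let each sample be $(j,X_j)$ with $j$ uniform. Then $K=(1-1/N)\log m$. Two samples leave at least $N-2$ coordinates unseen, so the expectation in Theorem 3 is at least $1-2/N-e^L/m$. For fixed $\varepsilon$ and large $N$, this forces $L\ge K-O(1)$.

## IV. Conclusions

For quantum samples, the posterior entropy and its decrement control what can be measured, provided that the sample size is doubled. We assumed that $\mathcal X$ is finite and that the samples are finite-dimensional, but neither size enters Theorems 2 and 3.

The results fall short of their classical counterparts in three ways. First, the exponents are quadratic, while our lower bounds are linear. The square arises in Lemma 1, where the number of steps and the cost of a step are each proportional to an entropy. We do not know whether it is necessary. Second, Theorem 3 allows a remainder $\varepsilon$, which leaves the term $\varepsilon\log|\mathcal X|$ in Corollary 2. Third, the measurements come from minimax and sampling arguments, and we make no claim that they can be implemented efficiently.
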